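# The worst-case rate of FedStale for every participation profile and every stale-update weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedStale, due to Rodio and Neglia, mixes fresh and stale client updates with a weight $\beta\in[0,1]$. It includes the unbiased versions of FedAvg and FedVARP. Its known non-convex guarantee is governed by the least available client. We determine its worst-case rate up to universal constants, for all participation probabilities, weights, noise levels, heterogeneity levels and horizons. The analysis gives three findings. *i)* A factor $Np_{\rm avg}/p_{\min}$ in the known stochastic gradient error can be removed. *ii)* The largest learning rate at which FedVARP converges is set by the third moment of the inverse participation probabilities. *iii)* The leading constant of the error can be computed exactly, and the weight that minimizes it does not depend on participation.

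## 1 Introduction

In federated learning, a server trains a model with clients that keep their data and are only intermittently available [2]. Unequal availability causes two difficulties.

First, frequent clients pull the model toward their own objectives. Dividing each update by the client's participation probability removes this bias [3].

Second, this correction increases the variance. FedVARP [4] counters the variance by reusing the last update of each absent client. Rodio and Neglia [1] observed that very old updates can be harmful, and proposed FedStale, which discounts them by a weight $\beta$. Their main theorem charges stale updates a factor $Np_{\rm avg}/p_{\min}$, and no matching lower bound accompanies it.

This leaves two questions:

*1) What is the true worst-case rate of FedStale under heterogeneous participation?*

*2) How should its learning rate and its weight depend on the participation probabilities?*

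**Our contributions.**

1. We prove a sharper upper bound for the unchanged algorithm, under the same assumptions (Theorem 1).
2. We prove that the tuned bound is tight for every participation profile and every $\beta$, with gradient noise and local steps included (Theorem 2).
3. We locate the learning-rate threshold between convergence and non-convergence of FedVARP, up to a constant, for every profile (Theorem 3).
4. We compute the exact leading constant and the asymptotically optimal weight (Theorem 4).

Section 2 sets up the problem. Section 3 recalls FedStale and related work. Section 4 states the results, Section 5 applies them to a two-group population, and Section 6 concludes. The appendix outlines the proofs, and the supplementary material gives them in full.

## 2 Problem Definition and Background

There are $N\ge2$ clients, which jointly minimize
$$F(w)=\frac1N\sum_{i=1}^NF_i(w),\qquad w\in\mathbb R^d. \tag{1}$$
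Training starts from a point $w_1$ with $F(w_1)-\inf F\le\Delta$, where $\Delta>0$.

Let $\xi_{i,t}\in\{0,1\}$ indicate that client $i$ takes part in round $t$, which happens with probability $p_i\in(0,1]$. A participant runs $K$ SGD steps from $w_t$ with learning rate $\eta_c$. It returns $g_{i,t}$, the average of the $K$ stochastic gradients it used. The server keeps the last value received from client $i$ in $h_{i,t}$, with $h_{i,1}=0$.

Participation enters the bounds through
$$a_i=\frac{1-p_i}{N^2p_i},\qquad A=\sum_ia_i,\qquad \mu_r=\Big(\frac1N\sum_ip_i^{-r}\Big)^{1/r}.$$
In the notation of [1], $A=1/(Np_{\rm var})$. We write $p_{\min}$ and $p_{\rm avg}$ for the minimum and the mean of the $p_i$. Note that $A+1/N=\mu_1/N$ and $\mu_1\le\mu_3\le1/p_{\min}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

## 3 The FedStale Algorithm

With server learning rate $\eta_s$ and $\eta=\eta_s\eta_cK$, FedStale performs
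$$w_{t+1}=w_t-\eta v_t,\qquad v_t=\frac\beta N\sum_ih_{i,t}+\frac1N\sum_i\frac{\xi_{i,t}}{p_i}(g_{i,t}-\beta h_{i,t}). \tag{2}$$
We call the case $\beta=0$ FedAvg and the case $\beta=1$ FedVARP. Throughout, we write
$$\gamma=\eta L,\quad q=\eta_cL(K-1),\quad \bar\sigma^2=\frac{\sigma^2}K,\quad D=\frac{L\Delta}T,\quad H=\frac1N\sum_i\|\nabla F_i(w_1)\|^2 .$$
Here $T$ is the number of rounds, and $L,\sigma,\sigma_g$ are the constants in the assumptions of Section 4.

With $\Pi=Np_{\rm avg}/p_{\min}$, Theorem 1 of [1] bounds $\min_{t\le T}\mathbb E\|\nabla F(w_t)\|^2$ by a constant times
$$\frac\Delta{\eta T}+\frac{\gamma\beta^2NAH}{p_{\min}T}+\gamma A(1+\beta^2\Pi)\bar\sigma^2+\gamma A\big[(1-\beta)^2+\beta^2q^2\Pi\big]\sigma_g^2. \tag{3}$$
Its learning-rate conditions imply $\gamma\le1/(24\beta^2A\Pi)$. The full statement in the supplement of [1] also contains the terms $\gamma\bar\sigma^2/N$ and $q^2(\sigma_g^2+\bar\sigma^2)$. Our comparisons are with that full statement.

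### 3.1 A motivating example

Suppose that half of the clients always participate and the others participate with probability $p\le1/2$, as in the experiments of [1]. Then $A\asymp1/(Np)$ and $\Pi\asymp N/p$. For FedVARP, the orders compare as follows.

| | Theorem 1 of [1] | This paper (tight) |
|---|---|---|
| Largest admissible $\gamma$ | $p^2$ | $\min\{1,N^{1/3}p\}$ |
| Tuned stochastic gradient error | $\sqrt{L\Delta\sigma^2/(p^2KT)}$ | $\sqrt{L\Delta\sigma^2/(NpKT)}$ |

The earlier bound shows no benefit from adding clients, whereas the true rate has a linear speedup in $Np$.

### 3.2 Comparison to related work

**FedVARP and SAGA.** For uniform sampling of $M$ clients, [4] obtains a linear speedup when $\gamma\lesssim\min\{1,M^{3/2}/N\}$. FedVARP is a federated form of SAGA [5]. Reddi et al. [6] proved the non-convex rate $N^{2/3}/T$ for SAGA, and Horváth and Richtárik [7] extended the analysis to arbitrary sampling. These two works use exact gradients and no local steps. Our bound recovers the exponent $2/3$ at $p_i=1/N$.

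**MIFA and FedSUM.** These methods allow arbitrary participation and do not need the $p_i$. The non-convex analysis of MIFA [8] needs bounded delays, bounded noise and Lipschitz Hessians. FedSUM [9] avoids these assumptions and attains
$$\sqrt{\frac{(1+\tau_{\rm avg})L\Delta\sigma^2}{NKT}}+\frac{\tau_{\max}(L\Delta+H)}T .$$
Both delay parameters refer to the most delayed client of each round. In our model they are therefore of order at least $(1-p_{\min})/p_{\min}$ over long horizons. Corollary 1 improves both terms for this model.

**Adaptive weights.** Zhang et al. [10] choose a variance-minimizing weight for each client and round, as in the classical method of control variates. FedSteer [11] extends this idea, and its convergence bound keeps the aggregation variance as an unevaluated term. Our optimal weight also has the control-variate form. What we add is that it minimizes the exact asymptotic worst-case error.

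**Lower bounds.** Like Drori and Shamir [12] for SGD, we prove lower bounds for a specific algorithm. They do not apply to other estimators, such as SPIDER [13]. Client-drift lower bounds for FedAvg appear in [14]. Our non-convergence construction borrows the ratchet mechanism from statistical physics [15]. The lower bound $\Omega(\Delta/(p_{\min}^3T^3+1))$ of [1] is consistent with our results: its local objectives have smoothness of order $NL$ and unbounded heterogeneity.

## 4 Convergence Analysis

We use the four assumptions of [1] in all statements.

**Assumption 1 (Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Gradient noise).** Stochastic gradients are unbiased, have variance at most $\sigma^2$, and use independent samples.

**Assumption 3 (Data heterogeneity).** For some $\sigma_g>0$, we have $\|\nabla F_i(w)-\nabla F(w)\|\le\sigma_g$ for all $i$ and $w$.

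**Assumption 4 (Participation).** The variables $\xi_{i,t}\sim{\rm Bernoulli}(p_i)$ are independent of each other and of the samples.

Define
$$V_\beta=\frac{\bar\sigma^2}N+A\big[(1-\beta)^2\sigma_g^2+(1+\beta^2)\bar\sigma^2\big]. \tag{4}$$
For a set $\mathcal R$ of clients, put
$$A_{\mathcal R}=\sum_{i\in\mathcal R}a_i,\qquad C_{\mathcal R}=\sum_{i\notin\mathcal R}\frac{a_i}{p_i^2}.$$
The set $\mathcal R$ collects the clients whose stored updates are too old to help. It is used only in the analysis. Finally, let
$$\pi_i=\min\Big\{1,\frac1{p_iT}\Big\},\qquad A_{\rm init}=\sum_ia_i\pi_i,\qquad I=\sum_ia_i\pi_i\|\nabla F_i(w_1)-\nabla F(w_1)\|^2 .$$

**Theorem 1 (Convergence of FedStale, upper bound).** *Let $c_0=1/1600$. Suppose that $\eta_c\le1/(8LK)$ and $\gamma(1+A)\le c_0$. For every set $\mathcal R$ with $\beta^2\gamma^3C_{\mathcal R}\le c_0$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|^2\lesssim\underbrace{\frac\Delta{\eta T}+\gamma\beta^2I}_{\text{initialization}}+\underbrace{\gamma V_\beta}_{\text{variance}}+\underbrace{\gamma\beta^2A_{\mathcal R}\sigma_g^2}_{\text{outdated memory}}+\underbrace{q^2(\sigma_g^2+\bar\sigma^2)}_{\text{client drift}}. \tag{5}$$

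To compare with [1], take $\mathcal R=\emptyset$ if $\beta>1/2$, and take all clients otherwise. Up to constants, no term then exceeds its counterpart, and the factor $\Pi\ge N$ is gone. We have not optimized $c_0$. For $\beta=0$ we recover the known FedAvg bound. For $\beta=1$ we obtain the following rate.

**Corollary 1 (Convergence of FedVARP, upper bound).** *For $\beta=1$ and suitable learning rates,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|^2\lesssim\sqrt{\frac{\mu_1L\Delta\sigma^2}{NKT}}+\Big(1+\frac{\mu_3}{N^{1/3}}\Big)\frac{L\Delta}T+\frac{\sqrt{L\Delta H}}{\sqrt N\,p_{\min}T}. \tag{6}$$

Relative to [9], the mean $\mu_1$ replaces the worst client's delay in the leading term. The participation-dependent $1/T$ terms are smaller by a factor of order at least $N^{1/3}$.

We now turn to tightness. For given learning rates, define
$$\mathcal E^{\rm avg}=\sup\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|^2,\qquad \mathcal E^{\min}=\sup\min_{t\le T}\mathbb E\|\nabla F(w_t)\|^2 .$$
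The suprema range over all instances, in any dimension, that satisfy the assumptions and have initial gap at most $\Delta$. A subscript $*$ denotes the infimum over $\eta_s>0$ and $0<\eta_c\le1/(8LK)$.

**Theorem 2 (Convergence of FedStale, matching lower bound).** *Let*
$$S=\min_{\mathcal R}\Big\{D\,C_{\mathcal R}^{1/3}+\sigma_g\sqrt{DA_{\mathcal R}}\Big\}.$$
*For all values of the parameters,*
$$\mathcal E^{\rm avg}_*\asymp\min\Big\{L\Delta,\ D(1+A)+\sqrt{DV_\beta}+\sigma_g\sqrt{DA_{\rm init}}+S\Big\}. \tag{7}$$
*The lower bound also holds for $\mathcal E_*^{\min}$ after deleting the term $\sigma_g\sqrt{DA_{\rm init}}$. If $\sigma_g^2\le N^{1/3}L\Delta$, that term is at most $S$, so (7) holds for $\mathcal E_*^{\min}$ as written.*

The term $S$ is the cost of staleness. Each client either restricts the learning rate, through $C_{\mathcal R}$, or adds the variance it would add under FedAvg, through $A_{\mathcal R}$.

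The cubic learning-rate condition is also necessary for convergence itself.

**Theorem 3 (Learning-rate threshold of FedVARP).** *Let $\beta=1$, $K=1$, $\sigma=0$, and*
$$\gamma_{\max}=\Big[1+\Big(\frac1{N^2}\sum_i\frac{1-p_i}{p_i^3}\Big)^{1/3}\Big]^{-1}.$$
*If $\gamma\le c_0\gamma_{\max}$, then $\mathcal E^{\rm avg}=O(1/T)$ as $T\to\infty$. There is a universal constant $c_1$ such that, if $\gamma\ge c_1\gamma_{\max}$, some instance has $\inf_{t\ge1}\mathbb E\|\nabla F(w_t)\|^2>0$.*

### 4.1 Finding the optimal weight $\beta^*$

Comparing weights requires more precision than a bound up to constants.

**Theorem 4 (Exact leading constant).** *With all other parameters fixed,*
$$\lim_{T\to\infty}\sqrt T\,\mathcal E_*^{\rm avg}=\lim_{T\to\infty}\sqrt T\,\mathcal E_*^{\min}=\sqrt{2L\Delta V_\beta}.$$
*If some $p_i<1$, the unique weight minimizing this limit is*
$$\beta^*=\frac{\sigma_g^2}{\sigma_g^2+\sigma^2/K}.$$

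The minimizer of (3) tends to zero as $\Pi$ grows, whereas $\beta^*$ depends on neither $N$ nor the $p_i$. This gives two worst-case guidelines.

*Guideline A: over long horizons, choose $\beta$ from the ratio of data heterogeneity to gradient noise.*

*Guideline B: respond to rare clients by adjusting the learning rate.* Since $V_1\le2V_\beta$, Theorem 2 shows that lowering $\beta$ below 1 improves $\mathcal E_*^{\rm avg}$ by at most a universal factor, at every horizon.

## 5 Existence of Different Regimes

We report no new experiments. Instead, we evaluate (7) on the population of Section 3.1, with $\sigma=0$ and $pT\ge1$. At least half of the rare clients lie on the same side of any set $\mathcal R$, so
$$S\asymp\min\Big\{\frac D{N^{1/3}p},\ \sigma_g\sqrt{\frac D{Np}}\Big\}.$$
Put $n_0=1+N^{1/3}L\Delta/\sigma_g^2$. Subject to the cap $L\Delta$, the worst-case error has order
$$\frac{L\Delta}T+\frac{L\Delta}{NpT}+\sigma_g\sqrt{\frac{L\Delta}{NpT}}\,\Big[(1-\beta)+\min\Big\{1,\sqrt{\frac{n_0}{pT}}\Big\}\Big].$$

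Stale updates can improve the order only when a rare client participates many more than $n_0$ times. This threshold is harder to reach when the data are similar or participation is rare, in agreement with the trends observed in [1]. Those experiments use $pT\approx10$. At that horizon all weights have the same worst-case order, and Theorem 4 does not predict which is best.

## 6 Conclusion

We determined the worst-case rate of FedStale, its exact leading constant, and the learning-rate threshold of FedVARP, for every participation profile. The lower bounds concern the algorithm's iterates under constant learning rates, with $\eta_c$ in the range used by [1]. Learning-rate schedules and larger local learning rates remain open. So does the necessity of the initialization term for $\mathcal E_*^{\min}$ when $\sigma_g^2>N^{1/3}L\Delta$.

## A Appendix

### A.1 Proof sketch, Theorem 1

The proof in [1] combines all memory errors into one quantity, which contracts at rate $p_{\min}$. We bound separately, for each client, how far the model has moved since that client was last seen. The stored gradient noise is not part of this distance, so it is counted only once.

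### A.2 Proof sketch, Theorems 2–4

Quadratic objectives give every term of (7) except $S$. To obtain $S$, one coordinate moves at nearly constant speed and rotates the clients' gradients. Each stored update then points in the wrong direction by the time it is replaced.

For Theorem 3, the resulting corrections push other coordinates up a staircase. They raise the objective faster than the moving coordinate lowers it. For Theorem 4, a linear slope and a quadratic attain the two leading terms of the upper bound together.

---

# Supplementary Material

## B FedStale, Upper Bound

### B.1 Preliminaries

Symbols introduced inside a proof are local to it. As in [1], we let every client compute $g_{i,t}$ in every round, and the server ignores the absent ones. The expectation $\mathbb E_t$ conditions on everything before round $t$. A bar over a client-indexed quantity denotes its average over clients.

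With $d_{i,t}=g_{i,t}-\beta h_{i,t}$,
$$v_t=\bar g_t+M_t,\qquad M_t=\frac1N\sum_i\Big(\frac{\xi_{i,t}}{p_i}-1\Big)d_{i,t},\qquad \mathbb E_t\|M_t\|^2=\sum_ia_i\mathbb E_t\|d_{i,t}\|^2. \tag{8}$$
The term $M_t$ is centered given the past and the samples of round $t$. The variance identity also holds coordinatewise.

We use the norms
$$\|X\|_2=(\mathbb E\|X\|^2)^{1/2},\qquad [X]=\Big(\frac1T\sum_{t\le T}\mathbb E\|X_t\|^2\Big)^{1/2}.$$
All second moments below are finite, by smoothness and induction on $t$.

Fix a client $i$. Let $\tau$ be its last participation before round $t$, and put $\hat X_t=X_\tau$. If the client has not yet been seen, put $\tau=1$ and $\hat X_t=0$. Thus $h_{i,t}=\hat g_{i,t}$.

If $X_s$ is determined by the past and the samples of round $s$, it is independent of $(\xi_{i,r})_{r\ge s}$. Hence
$$\mathbb E\|\hat X_t\|^2=\sum_{s<t}p_i(1-p_i)^{t-1-s}\,\mathbb E\|X_s\|^2. \tag{9}$$
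In particular, $[\hat X]\le[X]$ and $\|\hat X_t\|_2\le\max_{s<t}\|X_s\|_2$.

### B.2 Supporting Lemmas

The first two lemmas are standard; see [1, 4].

**Lemma 1 (Local steps).** *We have $g_{i,t}=\nabla F_i(w_t)+n_{i,t}+b_{i,t}$. The $n_{i,t}$ are conditionally independent and centered, and*
$$\mathbb E_t\|n_{i,t}\|^2\le\bar\sigma^2,\qquad \mathbb E_t\|b_{i,t}\|^2\le6q^2\big(\|\nabla F(w_t)\|^2+\sigma_g^2+\bar\sigma^2\big).$$

*Proof.* Let $w^k$ be the local iterates. Let $n_{i,t}$ be the average of the $K$ gradient errors, which are martingale differences. Then $b_{i,t}$ is the average of $\nabla F_i(w^k)-\nabla F_i(w_t)$, and it vanishes when $K=1$.

For $K\ge2$, put $R=\max_{k<K}(\mathbb E_t\|w^k-w_t\|^2)^{1/2}$. Unrolling the local steps gives
$$LR\le q\big(\|\nabla F_i(w_t)\|+LR+\sigma/\sqrt{K-1}\big).$$
Since $q\le1/8$, we get $LR\le\frac87q(\|\nabla F(w_t)\|+\sigma_g+\sqrt2\bar\sigma)$. Now use $\mathbb E_t\|b_{i,t}\|^2\le L^2R^2$ and Cauchy–Schwarz. ∎

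Write $[\nabla F]$ for the norm of the process $\nabla F(w_t)$, and put
$$m_t=\mathbb E_tv_t,\qquad B^2=6q^2([\nabla F]^2+\sigma_g^2+\bar\sigma^2),\qquad Z=\frac{2\Delta}{\eta T}+B^2+\gamma[v]^2 .$$
By Lemma 1, $[b_i]\le B$ and $[m-\nabla F]\le B$.

**Lemma 2 (Descent).** $[\nabla F]^2+[m]^2\le Z$.

*Proof.* Smoothness gives
$$\mathbb E_tF(w_{t+1})\le F(w_t)-\frac\eta2\big(\|\nabla F(w_t)\|^2+\|m_t\|^2-\|m_t-\nabla F(w_t)\|^2\big)+\frac{\eta\gamma}2\mathbb E_t\|v_t\|^2.$$
Take expectations and sum over $t$. ∎

**Lemma 3 (Displacement since the last participation).** *For each client $i$, the process $r_t=w_t-w_\tau$ satisfies $2L[r]\le(7\gamma/p_i+3)\sqrt Z$.*

*Proof.* Write $p=p_i$. We have $r_1=0$ and $r_{t+1}=(1-\xi_{i,t})r_t-\eta v_t$. By (8),
$$\mathbb E_t[(1-\xi_{i,t})v_t]=(1-p)\big(m_t-\mathbb E_td_{i,t}/N\big).$$
Also by (8), $(1-p)[d_i]/N\le\sqrt{pa_i}\,[d_i]\le\sqrt p\,[v]$. Expanding $\mathbb E\|r_{t+1}\|^2$ and averaging over $t$ therefore gives
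$$p[r]^2\le2\eta[r]\big([m]+\sqrt p\,[v]\big)+\eta^2[v]^2 .$$
Hence $[r]\le2\eta[m]/p+3\eta[v]/\sqrt p$.

Both $[m]$ and $\sqrt\gamma[v]$ are at most $\sqrt Z$. With $u=\gamma/p$, this yields $L[r]\le(2u+3\sqrt u)\sqrt Z$. Finally, $2\sqrt u\le u+1$. ∎

**Lemma 4 (Size of the update).** *For every set $\mathcal R$,*
$$[v]\le\sqrt{V_\beta}+\beta\sqrt I+4\beta\sigma_g\sqrt{A_{\mathcal R}}+\big(14\beta\gamma\sqrt{C_{\mathcal R}}+10\sqrt{1+A}\big)\sqrt Z. \tag{10}$$

*Proof.* Put $\delta_i=\nabla F_i-\nabla F$, $\rho_{i,t}=\delta_i(w_t)-\delta_i(w_\tau)$ and $X_t=\nabla F(w_t)+b_{i,t}$. Then
$$d_{i,t}=\underbrace{(1-\beta)\delta_i(w_t)+n_{i,t}-\beta\hat n_{i,t}}_{d^0_t}+\beta\rho_{i,t}+\beta\mathbf 1_{\rm unseen}\,\delta_i(w_1)+X_t-\beta\hat X_t .$$

The fresh noise $n_{i,t}$ is orthogonal in $L^2$ to the other two terms of $d_t^0$. The independence used in (9) gives $\mathbb E\langle\delta_i(w_\tau),\hat n_{i,t}\rangle=0$. So, with $\nu^2=(1-\beta)^2\sigma_g^2+(1+\beta^2)\bar\sigma^2$,
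$$[d^0]^2\le\nu^2+2\beta\bar\sigma[\rho_i]\le(\nu+\beta[\rho_i])^2 .$$
The time-averaged probability that client $i$ is unseen is at most $\pi_i$. Therefore
$$[d_i]\le\nu+2\beta[\rho_i]+\beta\sqrt{\pi_i}\,\|\delta_i(w_1)\|+4\sqrt Z,\qquad [\bar g]\le\bar\sigma/\sqrt N+2\sqrt Z .$$

For $i\in\mathcal R$, use $[\rho_i]\le2\sigma_g$. For the other clients, use Lemma 3 and the fact that $\delta_i$ is $2L$-Lipschitz. This gives
$$\Big(\sum_ia_i[\rho_i]^2\Big)^{1/2}\le2\sigma_g\sqrt{A_{\mathcal R}}+\big(7\gamma\sqrt{C_{\mathcal R}}+3\sqrt A\big)\sqrt Z .$$
Apply Minkowski's inequality to $[v]^2=[\bar g]^2+\sum_ia_i[d_i]^2$. ∎

### B.3 Proof of Theorem 1 and the tuned bounds

We have $\sqrt Z\le\sqrt{2\Delta/(\eta T)}+B+\sqrt\gamma[v]$. Since $q\le1/8$,
$$B\le0.31\sqrt Z+\sqrt6\,q\sqrt{\sigma_g^2+\bar\sigma^2}.$$
After multiplying (10) by $\sqrt\gamma$, the coefficient of $\sqrt Z$ is at most $24\sqrt{c_0}=0.6$. Moving both multiples of $\sqrt Z$ to the left bounds $Z$ by a constant times the right side of (5). Lemma 2 then proves Theorem 1. ∎

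To tune the bound, let $V'\ge V_\beta+I+A_{\mathcal R}\sigma_g^2$ and choose
$$\gamma=\min\Big\{\frac{c_0}{1+A},\ \Big(\frac{c_0}{C_{\mathcal R}}\Big)^{1/3},\ \sqrt{\frac D{V'}}\Big\}.$$
Take $\eta_c$ small enough that $q^2(\sigma_g^2+\bar\sigma^2)\le D$. Then
$$[\nabla F]^2\lesssim D(1+A)+DC_{\mathcal R}^{1/3}+\sqrt{DV'}. \tag{11}$$
Since $\sum_ia_ip_i\le1/N$, Hölder's inequality gives
$$A\le C_\emptyset^{1/3}\le\frac{\mu_3}{N^{1/3}},\qquad \sum_{i\notin\mathcal R}\frac{a_i}{p_i}\le\frac{C_{\mathcal R}^{2/3}}{N^{1/3}}. \tag{12}$$

Corollary 1 follows from (11) and (12) with $\mathcal R=\emptyset$, because $V_1\le2\mu_1\bar\sigma^2/N$ and $I\le H/(Np_{\min}^2T)$.

For the upper bound in (7), use $I\le A_{\rm init}\sigma_g^2$ and minimize over $\mathcal R$. For the cap $L\Delta$, note that Lemma 1, (8) and (9) give
$$\|v_t\|_2\lesssim\sqrt{1+A}\,\Big(\max_{s\le t}\|\nabla F(w_s)\|_2+\sigma_g+\sigma\Big).$$
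As $\eta\to0$, the first $T$ iterates therefore tend to $w_1$ in $L^2$, uniformly over instances. Finally, $\|\nabla F(w_1)\|^2\le2L\Delta$.

## C FedStale, Lower Bound

Fix $\eta>0$ and $\eta_c\le1/(8LK)$. Gradients are exact unless stated otherwise.

### C.1 Quadratic objectives and client drift

**Lemma 5 (Quadratic objectives).**

*(a) $\mathcal E^{\min}\gtrsim\min\{L\Delta,D/\gamma\}$.*

*(b) If $\gamma(1+A)\ge16$, some instance has $\mathbb E\|\nabla F(w_t)\|^2\ge2L\Delta$ for all $t\ge1$.*

*(c) $\mathcal E^{\min}\gtrsim\min\{L\Delta,\gamma V_\beta\}$ and $\mathcal E^{\rm avg}\gtrsim\min\{L\Delta,\gamma A_{\rm init}\sigma_g^2\}$.*

*Proof.* Suppose that $F_i$ has Hessian $\lambda\,{\rm Id}$ with $0<\lambda\le L$. Solving the local recursion gives
$$g_{i,t}=\theta\big(\nabla F_i(w_t)+n'_{i,t}\big),\qquad \theta=\frac1K\sum_{k<K}(1-\eta_c\lambda)^k\in[1-q/2,\,1].$$
For exact gradients, $n'_{i,t}=0$. For independent additive noise of variance $\sigma^2$, the $n'_{i,t}$ are independent and centered. Their variance lies in $[\bar\sigma^2,\bar\sigma^2/\theta^2]$, by Cauchy–Schwarz.

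Each instance below starts with gap $\Delta$. Write $G_t=\mathbb E\|\nabla F(w_t)\|^2$.

(a) Take $F_i(w)=\lambda w^2/2$ with $\lambda=\min\{L,1/(2\eta T)\}$. Then $|\mathbb Ew_t|=(1-\theta\eta\lambda)^{t-1}|w_1|\ge|w_1|/2$, so $G_t\ge\lambda\Delta/2$.

(b) Take $F_i(w)=Lw^2/2$ and put $\alpha=\theta\gamma$, so that $\alpha(1+A)\ge15$. By (8),
$$G_{t+1}=(1-\alpha)^2G_t+\alpha^2L^2\sum_ia_i\,\mathbb E(w_t-\beta\hat w_t)^2,$$
where the hat refers to client $i$.

Suppose that $G_{s+1}\ge(1+\alpha)G_s$ for all $s<t$. Then (9) gives $L^2\mathbb E\hat w_t^2\le p_iG_t/\alpha$. Each client with $p_i\le\alpha/4$ thus has $L^2\mathbb E(w_t-\beta\hat w_t)^2\ge G_t/4$. The weights $a_i$ of the other clients sum to at most $4/(N\alpha)\le2/\alpha$. Hence
$$\frac{G_{t+1}}{G_t}\ge1-\frac52\alpha+\frac{\alpha^2(1+A)}4\ge1+\alpha .$$
The claim follows by induction from $G_1=2L\Delta$.

(c) In $\mathbb R^3$, let $e_i=(\cos\frac{2\pi i}N,\sin\frac{2\pi i}N,0)$ and $F_i(w)=\frac L2\|w\|^2+\sigma_g\langle e_i,w\rangle$. Start on the third axis, and add independent noise $\pm\sigma$ along that axis. With $\alpha=\theta\gamma$,
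$$G_{t+1}=(1-\alpha)^2G_t+\alpha^2W_t,\qquad W_t=\mathbb E\|\bar n_t'\|^2+\theta^{-2}\sum_ia_i\mathbb E\|d_{i,t}\|^2. \tag{13}$$

The mean $\mathbb Ew_t$ stays on the third axis. Thus $\langle\mathbb Ed_{i,t},e_i\rangle=\theta\sigma_g(1-\beta+\beta(1-p_i)^{t-1})$. Separating the fresh noise and applying Jensen's inequality gives
$$W_t\ge(A+1/N)\bar\sigma^2+\sigma_g^2\sum_ia_i\max\{1-\beta,(1-p_i)^{t-1}\}^2\ge V_\beta/2 .$$
By induction, $G_t\ge\min\{2L\Delta,\alpha V_\beta/4\}$. This proves the first claim.

For the second claim we may assume $T\ge2$ and $\alpha T\ge1$. Otherwise, $G_1$ or part (a) already gives $\mathcal E^{\rm avg}\gtrsim L\Delta$. Unroll (13). For $s\le T/2$, the coefficient of $W_s$ in $\sum_{t\le T}G_t$ is $\alpha^2\sum_{j<T-s}(1-\alpha)^{2j}\gtrsim\alpha$. The claim follows from $\frac1T\sum_{s\le T/2}(1-p_i)^{2(s-1)}\gtrsim\pi_i$. ∎

**Lemma 6 (Client drift).** *If $\gamma\le16$, then $\mathcal E^{\min}\gtrsim\min\{L\Delta,q^2\sigma_g^2\}$.*

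*Proof.* Put $\lambda=L/32$, $\zeta=\sigma_g/2$, $\alpha=\eta\lambda\le1/2$ and $\varrho=1-\eta_c\lambda$. On $\mathbb R$, define
$$F(y)=\lambda y^2/2,\qquad \phi'(y)=\zeta+\max\{-\zeta,\min\{\zeta,\lambda y\}\}.$$
Assign each of $F+\phi$ and $F-\phi$ to $\lfloor N/2\rfloor$ clients, and assign $F$ to any remaining client. Start at $y_1=\sqrt{2\Delta/\lambda}$.

The local iterates from $y$ satisfy
$$y_\pm^k=\varrho^ky\mp\eta_c\sum_{l<k}\varrho^{k-1-l}\phi'(y^l_\pm).$$
With $\theta$ as in Lemma 5, it follows that $\bar g=\theta\lambda y-b(y)$, where
$$b(y)=\frac{\lfloor N/2\rfloor}{NK}\sum_{k<K}\varrho^{K-1-k}\big(\phi'(y_-^k)-\phi'(y_+^k)\big).$$
Since $\phi'$ is nonnegative and nondecreasing, $b\ge0$ everywhere.

If $|\lambda y|\le\zeta/2$, then $|\lambda y^k_\pm|\le3\zeta/4$. On this range $\phi'$ has slope $\lambda$ and is at least $\zeta/4$. Using $\varrho^K\ge1/2$, we obtain $y_-^k-y_+^k\ge k\eta_c\zeta/4$, and hence
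$$b(y)\ge b_0:=\eta_c\lambda(K-1)\zeta/48\asymp q\sigma_g .$$

Let $Y_t=\lambda y_t$. Then $\mathbb E_tY_{t+1}=(1-\alpha\theta)Y_t+\alpha b(y_t)$, so $\mathbb EY_t\ge0$. Consequently $\Psi_t=\mathbb E\max\{Y_t,2Y_t\}$ lies between $\frac12\mathbb E|Y_t|$ and $2\mathbb E|Y_t|$. Jensen's and Markov's inequalities give
$$\Psi_{t+1}\ge(1-\alpha)\Psi_t+\alpha b_0(1-4\Psi_t/\zeta)\ge(1-2\alpha)\Psi_t+\alpha b_0 .$$
Thus $\Psi_t\ge\min\{\Psi_1,b_0/2\}$ for all $t$. Finally, $\mathbb EY_t^2\ge\Psi_t^2/4$. ∎

### C.2 The cost of staleness

**Lemma 7 (Staleness).** *If $\gamma(1+A)\le16$, then $\mathcal E^{\min}\gtrsim\min\{L\Delta,S\}$.*

*Proof.* Assume $S>0$. Put $\varepsilon^2=\min\{L\Delta,S/2\}$ and $\gamma_*=D/\varepsilon^2\ge1/T$. Let $\kappa$ be a sufficiently small universal constant. Constants in $O(\cdot)$ are universal and do not depend on $\kappa$.

Lemmas 5(a) and 6 already give $\mathcal E^{\min}\gtrsim\varepsilon^2$ unless
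$$\gamma_*\le\kappa^2\gamma\qquad\text{and}\qquad q\sigma_g\le\kappa^3\varepsilon. \tag{14}$$
We therefore assume (14). In particular, $\gamma_*(1+A)\le16\kappa^2$.

*Step 1: choice of clients.* Let $z_i=\min\{\sigma_g,\gamma_*\varepsilon/p_i\}$. For $\mathcal R=\{i:z_i=\sigma_g\}$, one of the two terms in the definition of $S$ is at least $\varepsilon^2$. That is, $\gamma_*^3C_{\mathcal R}\ge1$ or $\gamma_*\sigma_g^2A_{\mathcal R}\ge\varepsilon^2$. In either case,
$$\gamma_*\sum_ia_iz_i^2\ge\varepsilon^2. \tag{15}$$
It follows that $\varepsilon^2\le16\sigma_g^2\gamma_*/\gamma$, and so $q\le4\kappa^3\sqrt{\gamma_*/\gamma}$.

Clients with $p_i>\gamma_*$ contribute at most $\gamma_*A\varepsilon^2\le\varepsilon^2/2$ to (15). Order the clients so that $p_1\le\dots\le p_N$. Let $J$ be the set of odd $j<N$ with $p_j\le\gamma_*$. The sequence $a_iz_i^2$ is nonincreasing, and the triples $\{j,j+1,j+2\}$ with $j\in J$ cover all clients with $p_i\le\gamma_*$. Hence $\gamma_*\sum_{j\in J}a_jz_j^2\ge\varepsilon^2/6$.

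*Step 2: the instance.* Set
$$\lambda=\kappa L,\quad \alpha=\kappa\gamma,\quad \varepsilon_0=\kappa\varepsilon\sqrt{\gamma_*/\gamma},\quad \varepsilon_1=\kappa^2\varepsilon\ge\varepsilon_0,\quad X=\eta\varepsilon_0T/\kappa .$$
For $j\in J$, put $l_j=\lceil1/p_j\rceil$, $\omega_j=1/(\eta\varepsilon_0l_j)$ and $\zeta_j=\chi z_j$. Choose $\chi$ so that $\alpha\sum_{j\in J}a_j\zeta_j^2=\varepsilon_1^2$. Step 1 and (14) give $\chi^2\le6\kappa^5$ and $\zeta_j\omega_j\le\chi L$.

For $w=(x,y)\in\mathbb R\times\mathbb R^2$ and $e(x)=(\cos x,\sin x)$, define
$$f(x)=-\varepsilon_0X\sin(x/X),\qquad F(w)=f(x)+\frac\lambda2\|y\|^2,\qquad \phi_j(w)=\frac{\zeta_j\langle e(\omega_jx),y\rangle}{\sqrt{1+\omega_j^2\|y\|^2}} .$$
For $j\in J$, take $F_j=F+\phi_j$ and $F_{j+1}=F-\phi_j$. All other clients have objective $F$. Start from $x_1=0$ and $\lambda\|y_1\|=\varepsilon_1$.

We have $|f''|\le\lambda$, $\|\nabla\phi_j\|=O(\zeta_j)\le\sigma_g$ and $\|\nabla^2\phi_j\|=O(\zeta_j\omega_j)\le\lambda$. The initial gap is $\kappa\Delta+\varepsilon_1^2/(2\lambda)\le\Delta$. So the instance is admissible.

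*Step 3: local steps.* Let $P_j(x)=-P_{j+1}(x)=\zeta_je(\omega_jx)$ for $j\in J$, and let $P_i=0$ otherwise. Then
$$\nabla F_i(w)=(f'(x),P_i(x))+O(\lambda\|y\|).$$
Put $\Gamma=\varepsilon_0+\lambda\|y\|$. We claim that the drift $b_i=g_i-\nabla F_i(w)$ and its $x$-component satisfy
$$\|b_i\|=O(q\sigma_g+q\Gamma),\qquad |b_i^x|=O(q\Gamma+q^2\sigma_g). \tag{16}$$

As in Lemma 1, each local iterate satisfies $\|\nabla F_i(w^k)-\nabla F_i(w)\|=O(q\sigma_g+q\Gamma)$. This gives the first estimate. It also shows that the point $\tilde w^k=(x,\,y-k\eta_cP_i(x))$ satisfies $L\|w^k-\tilde w^k\|=O(q\Gamma+q^2\sigma_g)$.

Since $e'\perp e$, passing from $w$ to $\tilde w^k$ changes only the denominator of $\partial_x\phi_j$. The resulting change is at most $\zeta_j\omega_j\|y\|\cdot\omega_jk\eta_c\zeta_j\le q\lambda\|y\|$. This proves the second estimate.

*Step 4: the coordinate $y$ stays small.* Let $G_t=\lambda^2\mathbb E\|y_t\|^2$ and $W_t=\sum_ia_i\mathbb E\|d^y_{i,t}\|^2$. By (8),
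$$G_{t+1}=\big\|(1-\alpha)\lambda y_t-\alpha\bar b_t^y\big\|_2^2+\alpha^2W_t. \tag{17}$$
Write $P_{i,t}=P_i(x_t)$ and $U_t=\sum_ia_i\mathbb E\|P_{i,t}-\beta\hat P_{i,t}\|^2$. Since $a_{j+1}\le a_j$, we have $\alpha U_t\le8\varepsilon_1^2$.

Suppose that $G_s\le9\varepsilon_1^2$ for all $s\le t$. Then (9), (14), (16) and $\alpha A\le16\kappa$ give
$$\|b_{i,t}\|_2=O(\kappa\varepsilon_1),\qquad \|b^x_{i,t}\|_2=O(q\varepsilon_1)=O(\kappa\varepsilon_0),\qquad \sqrt{\alpha W_t}=\sqrt{\alpha U_t}+O(\sqrt\kappa\,\varepsilon_1). \tag{18}$$
By convexity in (17), $G_{t+1}\le(1-\alpha)G_t+\alpha(8+O(\sqrt\kappa))\varepsilon_1^2\le9\varepsilon_1^2$. Thus (18) holds for all $t$.

*Step 5: the coordinate $x$ moves steadily.* We have
$$x_{t+1}-x_t=-\eta\big(f'(x_t)+\bar b_t^x+M_t^x\big),\qquad \mathbb E|M_t^x|^2=O(A\varepsilon_1^2)=O(\kappa^2\varepsilon_0^2/\gamma_*).$$
Consider any window of $l\ge1/\gamma_*$ rounds. By Doob's inequality, the largest absolute partial sum of $M^x$ in the window has $L^2$ norm $O(\kappa\varepsilon_0l)$.

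Taking $l=T$ and using $|f'|\le\varepsilon_0$ gives $\|x_t\|_2\le2\eta\varepsilon_0T$ for $t\le T$. Hence $\|f'(x_t)+\varepsilon_0\|_2\le\varepsilon_0\|x_t\|_2/X\le2\kappa\varepsilon_0$. Taking $l=2l_j$ now gives, for $j\in J$ and $2l_j<t\le T$,
$$\Big\|\max_{t-2l_j\le s\le t}\Big|\omega_j(x_t-x_s)-\frac{t-s}{l_j}\Big|\Big\|_2=O(\kappa).$$
This maximum therefore exceeds $1/2$ with probability at most $1/20$.

*Step 6: the stored updates are inaccurate.* Let $j\in J$. Since $p_j\le1/2$, we have $(1-p_j)^{l_j}\in[1/8,1/2]$.

If $t\le2l_j$, client $j$ is unseen with probability at least $1/64$. On that event, $\|P_{j,t}-\beta\hat P_{j,t}\|=\zeta_j$.

If $t>2l_j$, its last participation occurred between $l_j+1$ and $2l_j$ rounds ago with probability at least $1/10$. By Step 5 and a union bound, with probability at least $1/20$ the client has been seen and $\omega_j(x_t-x_\tau)\in[1/2,5/2]$. On that event, $\|P_{j,t}-\beta\hat P_{j,t}\|\ge\zeta_j\sin(1/2)$ for every $\beta$.

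These two cases give $\alpha U_t\ge\varepsilon_1^2/100$ for all $t\le T$. Equations (17) and (18) then yield
$$G_{t+1}\ge(1-2\alpha)G_t+\alpha\varepsilon_1^2/200 .$$
Since $G_1=\varepsilon_1^2$, we conclude that $\mathbb E\|\nabla F(w_t)\|^2\ge G_t\ge\kappa^4\varepsilon^2/400$ for all $t\le T$. ∎

### C.3 Proof of Theorem 2

The upper bound was proved in Section B.3. If $\gamma(1+A)\ge16$, the lower bound follows from Lemma 5(b).

Otherwise, $D/\gamma\ge D(1+A)/16$. Also, $\max\{D/\gamma,\gamma V\}\ge\sqrt{DV}$ for every $V\ge0$. Lemmas 5(a), 5(c) and 7 therefore bound the error from below by a constant times each term of (7), capped at $L\Delta$. Only the initialization term uses $\mathcal E^{\rm avg}$.

Finally, if $\sigma_g^2\le N^{1/3}L\Delta$, then (12) gives, for every $\mathcal R$,
$$\sigma_g\sqrt{DA_{\rm init}}\le\sigma_g\sqrt{DA_{\mathcal R}}+C_{\mathcal R}^{1/3}\sqrt{\frac{D\sigma_g^2}{N^{1/3}T}}\le\sigma_g\sqrt{DA_{\mathcal R}}+DC_{\mathcal R}^{1/3}.\qquad ∎$$

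## D FedVARP, Learning-Rate Threshold

The first claim of Theorem 3 follows from Theorem 1 with $\mathcal R=\emptyset$, together with (12). For the second claim, Lemma 5(b) lets us assume $\gamma(1+A)<16$.

### D.1 Choice of clients

**Lemma 8.** *Let $\Lambda\ge1$ and $\delta\in(0,1)$. There is $c_1=c_1(\Lambda,\delta)$ with the following property. If $\gamma(1+A)<16$ and $\gamma\ge c_1\gamma_{\max}$, there exist $0<\gamma'\le\delta\gamma$ and a set $J$ of clients such that, with $u_i=\gamma'/p_i$,*
$$\Lambda N^2\le\sum_{j\in J}u_j^3\le2\Lambda N^2,\qquad(\gamma'\mu_1)^3\le16\Lambda N,$$
*and every $j\in J$ satisfies $1/\delta\le u_j\le\delta N$ and $\gamma'Au_j\le\delta$.*

*Proof.* Constants in $O(\cdot)$ may depend on $\Lambda$ and $\delta$. Since $1/p_i\le N^2(1+A)$, (12) gives
$$c_1-16\le\gamma\mu_3N^{-1/3}\le16N^2 .$$
A large $c_1$ therefore forces $N$ to be as large as we need.

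Put $\epsilon=\delta/(2\Lambda)$. If $\mu_1\le\epsilon\mu_3$, let $J_0$ contain all clients. Otherwise, let $J_0=\{i:1/p_i\le\mu_3\sqrt{2/\epsilon}\}$. In the second case, the excluded clients contribute at most $\epsilon\mu_3/2$ to $\mu_1$. In both cases, $\frac1N\sum_{i\in J_0}1/p_i\ge\mu_1/2$.

Define $\gamma'$ by $\sum_{i\in J_0}u_i^3=2\Lambda N^2$. Jensen's inequality gives $(\gamma'\mu_1)^3\le16\Lambda N$. Also, $u_j\le(2\Lambda N^2)^{1/3}\le\delta N$ on $J_0$.

Recall that $A\le\mu_1/N$. In the first case, $\gamma'\mu_3=(2\Lambda N)^{1/3}$, so $\gamma'Au_j\le\epsilon(2\Lambda)^{2/3}\le\delta$. In the second case, $\gamma'\mu_3$ and the $u_j$ with $j\in J_0$ are $O(N^{1/3})$, so $\gamma'Au_j=O(N^{-1/3})\le\delta$. In both cases,
$$\gamma'=O(N^{1/3}/\mu_3)=O\big(\gamma/(c_1-16)\big)\le\delta\gamma .$$

Obtain $J$ by deleting the clients with $u_j<1/\delta$. Their cubes sum to at most $N/\delta^3\le\Lambda N^2$. ∎

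### D.2 Proof of Theorem 3

We choose universal constants in this order: a small $\rho$, a large $\Lambda$, and a small $\delta$. We then apply Lemma 8. Constants in $O(\cdot)$ are absolute, and those in $O_\rho(\cdot)$ may depend on $\rho$. Write $\langle z\rangle$ for the distance from $z$ to $\mathbb Z$.

*Step 1: the instance.* Let $Q\ge0$ be smooth and 1-periodic, with $\int_0^1Q=1$ and $Q(z)=0$ when $\langle z\rangle\ge\rho$. Use coordinates $x$ and $(y_j)_{j\in J}$, starting from zero. For $j\in J$, set
$$\ell_j=\frac{6\eta u_j}{Np_j},\qquad \psi_j'(y)=\frac{6u_j}N\big(u_jQ(y/\ell_j)-2\big),\qquad \varphi_j=\frac{\eta u_j}{p_j}\sin\frac{p_j(x+y_j)}\eta .$$
Set $\varphi_i=0$ for $i\notin J$, and define
$$F_0=-x+\sum_{j\in J}\psi_j(y_j),\qquad F_i=F_0+\varphi_i-\frac1N\sum_{j\in J}\varphi_j .$$
All gradients are bounded. All Hessians have norm $O_\rho(\gamma'/\eta)=O_\rho(\delta L)\le L/4$. The average objective $F_0$ is not bounded below, which Step 5 will correct.

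Fix $j\in J$ and drop its index. Let $\vartheta=p(x+y)/\eta$. Client $j$ has $y$-derivative $u\cos\vartheta+O_\rho(u^2/N)$. Every other client has $y$-derivative $O_\rho(u^2/N)$.

Put $z_t=y_t/\ell$ and $k_t=d^y_{j,t}/(6u)$. Since $u\le\delta N$, we have $|k_t|\le1/2$. By (8),
$$z_{t+1}=z_t+e_t-\xi_tk_t+\nu_t,\qquad e_t=p\big(2-uQ(z_t)+k_t\big).$$
Here $\nu_t$ is the participation noise of the other clients. Given the past, it is centered and independent of $\xi_t$. By Lemma 8,
$$\mathbb E_t\nu_t^2=O_\rho(Ap^2u^2)=O_\rho(\delta p),\qquad |e_t|=O_\rho(\gamma')\le\rho .$$

*Step 2: each correction helps $z$ advance.* Choose a nondecreasing $C^2$ function $\Phi$ with $\Phi(z+1)=\Phi(z)+1$ such that:

- $\Phi$ is constant on $[-2\rho,2\rho]$;
- $\Phi'\ge1/2$ on $[3\rho,1-3\rho]$;
- $\Phi(z)=z+\frac12\langle z\rangle+O(\rho)$.

To obtain it, flatten $z+\frac12\langle z\rangle$ near the integers and smooth the corners.

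If $\langle z_t\rangle<\rho$, then $\Phi(z_t+e_t)=\Phi(z_t)$. Otherwise, $e_t\in[3p/2,5p/2]$. Thus $\Phi(z_t+e_t)-\Phi(z_t)$ is always nonnegative and $O_\rho(p)$. It is at least $3p/4$ when $\langle z_t\rangle\ge4\rho$.

A Taylor expansion in $\nu_t$ gives
$$\mathbb E_t\big[\Phi(z_{t+1})-\Phi(z_t)+\xi_tk_t\big]=\Phi(z_t+e_t)-\Phi(z_t)+\frac p2\big(\langle z_t-k_t\rangle-\langle z_t\rangle\big)+O(\rho p). \tag{19}$$
If $\langle z_t\rangle\ge4\rho$, the right side is at least $p/2-O(\rho p)$. If $\langle z_t\rangle<4\rho$, then $\langle z_t-k_t\rangle-\langle z_t\rangle\ge|k_t|-8\rho$. In both cases it is at least $p(|k_t|/2-O(\rho))$.

Since $\beta=1$, we have $6u\,\xi_tk_t=h^y_{j,t+1}-h^y_{j,t}$. The partial sums of $\xi_tk_t$ are therefore bounded. The strong law for martingales with bounded increments now gives, almost surely,
$$\liminf_t\frac{z_t}t\ge p\Big(\frac12\liminf_t\frac1t\sum_{s\le t}|k_s|-O(\rho)\Big). \tag{20}$$

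*Step 3: the corrections are often large.* Condition on the past at an arbitrary round $t_0$, and consider the next $n=\lceil7/p\rceil$ rounds.

We have $x_{t+1}=x_t+\eta-\eta M_t^x$ and $|\partial_xF_i|\le1+u_i\mathbf 1_{i\in J}+\gamma'\mu_1$. Lemma 8 gives
$$\gamma'\,\mathbb E_t|M_t^x|^2=O\Big(\gamma'A+\frac1{N^2}\sum_{i\in J}u_i^3+\frac{(\gamma'\mu_1)^3}N\Big)=O(\Lambda).$$
By Doob's inequality, the largest deviation of $px_t/\eta$ from motion at speed $p$ during the block has second moment $O(p^2n\Lambda/\gamma')=O(\Lambda\delta)$.

The increments of $\Phi(z_t)$ have conditional mean $O_\rho(p)$, by (19). Their size is $O_\rho(p+\xi_t+|\nu_t|)$, so their conditional second moment is also $O_\rho(p)$. Hence $\max_t|z_t-z_{t_0}|$ over the block has $L^2$ norm $O_\rho(1)$. The corresponding change in $py_t/\eta=6uz_t/N$ has $L^2$ norm $O_\rho(\delta)$.

Since $p\le16\delta^2$, client $j$ is absent throughout the block with probability at least $\exp(-8)$. For small $\delta$, with probability at least $\exp(-8)/2$ it is absent and, in addition,
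$$|\vartheta_t-\vartheta_{t_0}-p(t-t_0)|\le\rho\quad\text{throughout the block.}$$
On this event its memory is constant, so $6k_t=\cos(\vartheta_{t_0}+p(t-t_0))-{\rm const}+O(\rho)$. The cosine runs through a full period in small steps. The block average of $|k_t|$ is therefore at least an absolute positive constant.

Apply the martingale strong law to successive block averages, and substitute in (20). For small $\rho$, this gives $\liminf_tz_t/t\ge cp$ almost surely. The constant $c\in(0,1]$ is absolute and does not depend on $\Lambda$.

*Step 4: the objective increases.* The function $\psi_j$ is the sum of a periodic function and a linear function of slope $6u_j(u_j-2)/N\ge3u_j^2/N$. Also, $x_t/t\to\eta$ almost surely. Therefore
$$\liminf_t\frac{F_0(w_t)}t\ge-\eta+\frac{18c\eta}{N^2}\sum_{j\in J}u_j^3\ge(18c\Lambda-1)\eta .$$
With $\Lambda=1/c$, we get $F_0(w_t)\to+\infty$ almost surely.

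*Step 5: truncation and scaling.* For all large $R$, the event $\inf_tF_0(w_t)>-R$ has probability at least $1/2$. Take a $C^2$ function $\Theta$ that is bounded below, equals the identity on $[-R,\infty)$, and satisfies $0\le\Theta'\le1$ and $|\Theta''|\le2/R$.

Replace $F_0$ by $F=\Theta\circ F_0$ in every local objective. Since $\nabla F_0$ is bounded, the new objectives are $L$-smooth for large $R$. On the event above, the trajectory is unchanged, and $\|\nabla F(w_t)\|\ge|\partial_xF(w_t)|=1$ for all $t$.

Finally, replace $F_i(w)$ by $r^2F_i(w/r)$. This preserves smoothness and multiplies the iterates and gradients by $r$. For small $r$, the gap is at most $\Delta$ and Assumption 3 holds. The resulting instance has $\mathbb E\|\nabla F(w_t)\|^2\ge r^2/2$ for all $t$. ∎

## E Proof of Theorem 4

In this section, constants in $O(\cdot)$ may depend on every parameter except $T$. If $V_\beta=0$, then (7) is $O(1/T)$ and both limits vanish. Assume $V_\beta>0$.

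*Upper bound.* Take $\gamma=\sqrt{2D/V_\beta}$, $q\le1/T$ and $\mathcal R=\emptyset$. For large $T$, Section B.3 gives $Z=O(T^{-1/2})$ and $B=O(1/T)$. Lemma 4 then gives $[v]^2\le V_\beta+o(1)$. Since $[m-\nabla F]\le B$, Lemma 2 yields
$$[\nabla F]^2\le\frac D\gamma+\frac{\gamma V_\beta}2+o(T^{-1/2})=(1+o(1))\sqrt{2DV_\beta},$$
uniformly over instances.

*Lower bound.* For each $T$, choose learning rates with $\mathcal E^{\min}\le\mathcal E^{\min}_*+1/T=O(T^{-1/2})$. Lemma 5 forces $\gamma$ to be of exact order $T^{-1/2}$. Lemma 6 then forces $q\to0$.

We use the sum of a function $f(x)$, common to all clients, and the instance of Lemma 5(c) in separate coordinates $y$.

For the coordinates $y$, we have $\alpha=\theta\gamma=(1-o(1))\gamma$. Start from $G_1=\alpha V_\beta$, which uses a gap of $O(T^{-1/2})$. Write
$$\theta^{-1}d^y_{i,t}=(1-\beta\mathbf 1_{\rm seen})\sigma_ge_i+n'_{i,t}-\beta\hat n'_{i,t}+L(y_t-\beta\hat y_t).$$
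By (9), $W_t=O(1+\max_{s\le t}G_s)$. Induction in (13) gives $G_t=O(\alpha)$, uniformly in $t$.

The first three terms of the decomposition are orthogonal in $L^2$. Hence
$$W_t\ge V_\beta-O(\sqrt\alpha)-O\big((1-p_{\min})^{t-1}\big).$$
Unrolling $G_{t+1}\ge(1-2\alpha)G_t+\alpha^2W_t$ gives, for all $t$,
$$G_t\ge\frac\alpha2\big(V_\beta-O(\sqrt\alpha)\big)-O(\alpha^2)=(1-o(1))\frac{\gamma V_\beta}2 .$$

For the coordinate $x$, put $x_1=0$ and
$$\delta=T^{-1/4},\qquad \varepsilon_0^2=\frac\Delta{(1+2\delta)\eta T},\qquad X=(1+\delta)\eta\varepsilon_0T,\qquad f'(x)=\min\{0,-\varepsilon_0+L(x-X)^+\}.$$
The total gap is $\frac{1+\delta}{1+2\delta}\Delta+O(T^{-1/2})$, which is at most $\Delta$ for large $T$.

Every $g^x_{i,t}$ and $h^x_{i,t}$ lies in $[-\varepsilon_0,0]$. By (8), $x_t$ is at most $\eta\varepsilon_0T$ plus a martingale of variance at most $TA\eta^2\varepsilon_0^2$. Thus $\Pr(x_t>X)\le A/(\delta^2T)\to0$, uniformly for $t\le T$. It follows that $\mathbb Ef'(x_t)^2\ge(1-o(1))D/\gamma$.

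Adding the two contributions,
$$\min_{t\le T}\mathbb E\|\nabla F(w_t)\|^2\ge(1-o(1))\Big(\frac D\gamma+\frac{\gamma V_\beta}2\Big)\ge(1-o(1))\sqrt{2DV_\beta}.$$
Since $\mathcal E_*^{\min}\le\mathcal E_*^{\rm avg}$, both limits follow. Minimizing the quadratic (4) over $\beta$ gives $\beta^*$. ∎
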